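# TWO DIAGONAL PRECONDITIONERS IN THE GPHSS ITERATION METHOD: A SQUARE-ROOT GAIN THAT IS NP-HARD TO FIND

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how much can be gained by choosing the two preconditioners of the generalized preconditioned Hermitian and skew-Hermitian splitting (GPHSS) iteration. Let $\kappa$ be the condition number of the Hermitian part. We construct real matrices of fixed order for which the infimum of the spectral radius over pairs of diagonal preconditioners is at most $1/2$, while a common diagonal preconditioner with any two parameters leaves it at least $1-O(\kappa^{-1/2})$. For every fixed $\gamma\in(0,1/2)$, we prove that it is NP-hard to distinguish matrices for which this infimum is at most $1/2$ from those for which it is at least $1-\kappa^{-1/2+\gamma}$. The exponent $1/2$ is optimal. We also consider the centered convection-diffusion matrix on an $m\times m\times m$ grid, with $m+1\ge5$ prime and with preconditioners and parameters independent of the convection coefficient. There, two point, line or plane preconditioners improve the worst-case convergence rate of the corresponding block Jacobi preconditioner by a factor of at most $2+O(1/m)$.

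*Mathematics subject classification:* 65F08, 65F10, 68Q17.

*Key words:* Hermitian and skew-Hermitian splitting, Preconditioner, Lower bound, NP-hardness.

## 1. Introduction

We are concerned with splitting iterations for the linear system

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1.1}$$

where $H$ is Hermitian positive definite, with condition number $\kappa$, and $S$ is skew-Hermitian. Bai, Golub and Ng [3] showed that their Hermitian and skew-Hermitian splitting (HSS) iteration, with a suitable shift, has spectral radius at most

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{1.2}$$

Later variants use a preconditioner [4], two parameters [11], or both [15]. Yin and Dou [16] gave each half-step its own preconditioner.

**Method 1.1. The GPHSS iteration method.** *Let $P_1,P_2$ be Hermitian positive definite and $\alpha,\beta>0$. Starting from any $x^{(0)}$, solve for $k=0,1,\dots$*

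$$\begin{cases}(\alpha P_1+H)x^{(k+\frac12)}=(\alpha P_1-S)x^{(k)}+b,\\ (\beta P_2+S)x^{(k+1)}=(\beta P_2-H)x^{(k+\frac12)}+b.\end{cases}$$

With $X=\alpha P_1$ and $Y=\beta P_2$, the iteration matrix is

$$M=(Y+S)^{-1}(Y-H)(X+H)^{-1}(X-S).\tag{1.3}$$

The bound for $\rho(M)$ in [16, Theorem 2.1] contains the condition number of $P_1^{-1/2}P_2^{1/2}$ as a factor, so it penalizes different preconditioners. The experiments in [16] nevertheless favor $P_1=I$ and $P_2=\operatorname{tridiag}(H)$. Yin and Dou point out that minimizing their bound does not minimize $\rho(M)$, and they leave the choice of preconditioners and parameters open.

Minimizing the usual *bound* is well understood. Giselsson and Boyd [10] proved tight worst-case rates for Douglas–Rachford splitting and selected a single metric by minimizing a condition number. For diagonal preconditioners this is a semidefinite program; see also [13]. Briceño-Arias, Roldán and Taylor [6] obtained tight worst-case rates with two scalar step sizes. Those results concern classes of operators rather than the best spectral radius for a given matrix.

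On the other hand, several feedback design problems are NP-hard [5], including unconstrained static output feedback stabilization [1, 12]. These problems allow general plants. In (1.3) the structure is prescribed, and a convergent choice is always available. We know of no published hardness result for this setting.

In this paper, we study

$$\rho_*(A)=\inf\{\rho(M): X,Y\text{ positive diagonal}\}.$$

We show that a second diagonal preconditioner can reduce the asymptotic number of steps per digit from order $\sqrt\kappa$ to a constant. We then show that, unless P = NP, no polynomial-time choice of diagonal preconditioners can guarantee a better exponent than that of (1.2), even when $\rho_*(A)\le1/2$. For the centered test problem of [16] on infinitely many grids, we prove an unconditional lower bound that also covers $\operatorname{tridiag}(H)$, provided $X$ and $Y$ do not depend on the convection coefficient. All results concern the stationary method with exact inner solves. The lower bounds extend to $\alpha=0$ by continuity.

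Section 2 derives necessary conditions for convergence. Section 3 treats diagonal preconditioners, Section 4 treats the convection-diffusion equation, and Section 5 contains concluding remarks.

## 2. Spectral Analysis of the GPHSS Iteration Matrix

We write $\|\cdot\|$ for the 2-norm and $\preceq$ for the semidefinite order. For $0<w<1$, put

$$\Sigma=X+Y,\quad \Lambda=(X^{-1}+Y^{-1})^{-1},\quad F=(Y-H)(X+H)^{-1},\quad Z=(I+wF)^{-1}(Y-wFX).$$

The matrix $\Lambda$ is the parallel sum of [2]. We first collect some identities. Part (c) is a form of the known self-duality of Peaceman–Rachford splitting; see [7].

**Lemma 2.1.** (a) *The matrix $M$ is similar to $(I-\Sigma(X+H)^{-1})(I-\Sigma(Y+S)^{-1})$. If $M_0$ denotes the iteration matrix for $S=0$, then*

$$I-M=(Y+S)^{-1}\Sigma(X+H)^{-1}A,\qquad I-M_0=\Lambda^{-1}(X^{-1}+H^{-1})^{-1}.\tag{2.1}$$

(b) *We have $0\prec Z\preceq w^{-1}(X+H)$ and*

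$$(Y+S)(I-wM)=(I+wF)(Z+S),\tag{2.2}$$

$$Z=(1-w)Y+wH-w(1-w)(Y-H)\big(X+(1-w)H+wY\big)^{-1}(Y-H).\tag{2.3}$$

(c) *Replacing $H,X,Y$ by their inverses turns $F$ into $F'=-Y^{-1}FX$ and $Z$ into $Z^{-1}$, and $I+wF'=Y^{-1}(I+wF)Z$. If $S$ is nonsingular and is also inverted, the new iteration matrix is similar to $M$.*

*Proof.* Part (a) follows from $Y-H=\Sigma-(X+H)$ and $X-S=\Sigma-(Y+S)=(X+H)-A$.

Identity (2.2) is immediate from the definitions. Since $F=\Sigma(X+H)^{-1}-I$ and $Z+X=(I+wF)^{-1}\Sigma$,

$$(Z+X)^{-1}=(1-w)\Sigma^{-1}+w(X+H)^{-1}.$$

This matrix lies strictly below $X^{-1}$ and above $w(X+H)^{-1}$, which gives the bounds on $Z$. With $D=Y-H$ and $V=X+H+wD$, we also have $Z+X=(V-wD)V^{-1}(V+(1-w)D)$. Expanding gives (2.3).

For (c), direct multiplication gives the formula for $F'$, and the next two assertions follow from it. The last assertion follows from

$$(X^{-1}-S^{-1})(Y^{-1}+S^{-1})^{-1}=-X^{-1}(X-S)(Y+S)^{-1}Y.\qquad\square$$

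**Lemma 2.2.** *Let $n\ge2$, $\rho(M)\le1$ and $0\preceq V\preceq(X+H)^{-1}$. Then*

$$\|V^{1/2}SV^{1/2}\|\le 11n\,|\det(I+Y^{-1}S)|.$$

*Proof.* Apply (2.2) with $S$ and with $0$ to obtain

$$\det(I-wM)\det(I+Y^{-1}S)=\det(I-wM_0)\det(I+Z^{-1}S).$$

Take $w=1/n$. Then $|\det(I-wM)|\le e$. By (2.1), $I-M_0$ has positive eigenvalues, so $\det(I-wM_0)\ge(1-w)^n\ge1/4$. Finally, $Z^{-1/2}SZ^{-1/2}$ is skew-Hermitian and $Z^{-1}\succeq wV$. Hence

$$|\det(I+Z^{-1}S)|\ge\|Z^{-1/2}SZ^{-1/2}\|\ge w\|V^{1/2}SV^{1/2}\|.$$

The result follows because $4e<11$. $\square$

For diagonal $X=\operatorname{diag}(x_i)$ and $Y=\operatorname{diag}(y_i)$, define

$$R=\{i:x_i\le y_i\},\qquad B=\{i:x_i>y_i\}.$$

**Lemma 2.3.** *Let $A$ be real, $X,Y$ diagonal and $\rho(M)\le1$. Suppose that $L=(Y+S^TY^{-1}S)^{-1}$ satisfies $L_{RB}=0$ and $L\succeq\omega\Pi_0$, where $\omega>0$ and $\Pi_0$ is the coordinate projector onto a set $B_0\subset B$. Then every real unit vector $v$ supported on $B_0$ satisfies*

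$$\omega\le4n\,v^T(X^{-1}+H^{-1})v.$$

*Proof.* Put $K=\Sigma^{1/2}(X+H)^{-1}\Sigma^{1/2}$ and $\tilde L=\Sigma^{1/2}L\Sigma^{1/2}$. The symmetric part of $(Y+S)^{-1}$ is $L$, so Lemma 2.1(a) gives

$$\operatorname{tr}M=\operatorname{tr}[(I-K_{RR})(I-\tilde L_{RR})]+\operatorname{tr}[(I-K_{BB})(I-\tilde L_{BB})].$$

We have $0\preceq\tilde L\preceq I+XY^{-1}$ and $0\preceq K=I+YX^{-1}-K_0$, where

$$K_0=\Sigma^{1/2}X^{-1}(X^{-1}+H^{-1})^{-1}X^{-1}\Sigma^{1/2}\succeq0.$$

The first trace is therefore at most $|R|+\sum_{i\in R}K_{ii}x_i/y_i\le3|R|$. The second is at most

$$|B|+\sum_{i\in B}\tilde L_{ii}y_i/x_i-\operatorname{tr}[\tilde L_{BB}(K_0)_{BB}]\le3|B|-\omega\sum_{i\in B_0}[(X^{-1}+H^{-1})^{-1}]_{ii}.$$

The last sum is at least $v^T(X^{-1}+H^{-1})^{-1}v\ge1/(v^T(X^{-1}+H^{-1})v)$. Now use $\operatorname{tr}M\ge-n$. $\square$

## 3. The GPHSS Iteration Method with Diagonal Preconditioners

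### 3.1. Construction of the matrices

A *formula* is a set of clauses, each of which is a set of three Boolean variables. It is *satisfiable* if some assignment makes exactly one variable true in every clause. Deciding this is NP-complete [14], [9, Problem LO4].

Given a formula, add variables $\eta_0,\dots,\eta_3$ and the clauses

$$\{\eta_0,\eta_1,\eta_2\},\quad\{\eta_0,\eta_2,\eta_3\},\quad\{\eta_0,\eta_1,\eta_3\}.$$

They force $\eta_0$ to be true and $\eta_1,\eta_2,\eta_3$ to be false. For each original variable $\xi$, add a variable $\bar\xi$ and the clauses $\{\eta_1,\xi,\bar\xi\}$ and $\{\eta_2,\xi,\bar\xi\}$. Satisfiability is unchanged. Now every variable occurs in two different clauses, and any two variables are joined by a chain of clauses.

Introduce one *position* for each occurrence of a variable in a clause, and four further positions numbered $1,2,3,4$. We partition the positions in two ways.

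- *Cells.* The three positions of a clause form a cell. The four further positions form the *anchor cell*.
- *Groups.* The positions of a variable form a group. Position 1 is added to the group of $\eta_1$, and position 3 to that of $\eta_0$. The sets $\{2\}$ and $\{4\}$ are groups by themselves.

Distinct positions of a group lie in distinct cells. Let $\ell$ be the number of positions and $n=2\ell$. Each group has a first and a second *copy* among the coordinates of $\mathbb R^n=\mathbb R^\ell\oplus\mathbb R^\ell$.

Define orthogonal projectors $E_1,E_2$ on $\mathbb R^\ell$ cell by cell. On a clause cell, both project onto the span of $(1,1,1)$. On the anchor cell,

$$\operatorname{ran}E_1=\operatorname{span}\{(1,2,0,0),(0,0,2,1)\},\qquad \operatorname{ran}E_2=\operatorname{span}\{(1,0,0,2),(0,1,2,0)\}.$$

Thus exchanging positions 2 and 4 exchanges $E_1$ and $E_2$.

Next define symmetric orthogonal matrices $Q_1,Q_2$ group by group. They equal $1$ on $\{2\}$ and $\{4\}$. On the group of a variable, let $u_1$ be whichever of $(1,\dots,1,1)^T$ and $(1,\dots,1,2)^T$ has odd squared norm. Let $u_2$ be $u_1$ with its first entry replaced by 3, and put

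$$Q_k=I-2u_ku_k^T/a_k,\qquad a_k=u_k^Tu_k,\qquad k=1,2.$$

The integers $a_1$ and $a_2=a_1+8$ are odd and coprime.

For $\tau>1$, let $G_k=\tau E_k+\tau^{-1}(I-E_k)$ and $Q=Q_1\oplus Q_2$, and set

$$A_0=\begin{pmatrix}G_1&I\\-I&G_2^{-1}\end{pmatrix},\qquad A=QA_0Q.\tag{3.1}$$

The symmetric part $H$ of $A$ has only the eigenvalues $\tau$ and $\tau^{-1}$, so $\kappa=\tau^2$. The skew-symmetric part $S$ is orthogonal and exchanges the coordinate subspaces of the two copies of each group.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every formula and every $\tau>1$, the matrix (3.1) has the following properties.*

(a) *If the formula is satisfiable, then $\rho_*(A)\le1/2$.*

(b) *If $P_1,P_2$ are diagonal, and $P_1=P_2$ or $P_1=I$ or $P_2=I$, then $\rho(M)\ge1-Cn^2/\sqrt\kappa$ for all $\alpha,\beta$.*

(c) *If the formula is not satisfiable, then $\rho_*(A)\ge1-Cn^{10}/\sqrt\kappa$.*

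### 3.2. The upper bound

*Proof of Theorem 3.1(a).* Fix a satisfying assignment. Let $y=\tau/2$, $g=(4\tau+\tau^{-1})/5$ and $s>0$. Take $X=X_1\oplus X_2^{-1}$ and $Y=Y_1\oplus Y_2^{-1}$ with the following diagonal entries.

| Group | $(X_1,Y_1)$ | $(X_2,Y_2)$ |
|---|---|---|
| true variable | $(s,y)$ | $(s,y)$ |
| false variable | $(1/s,1/y)$ | $(1/s,1/y)$ |
| $\{2\}$ | $(s,g)$ | $(1/s,1/g)$ |
| $\{4\}$ | $(1/s,1/g)$ | $(s,g)$ |

Both matrices commute with $Q$. We may therefore replace $A$ by $A_0$ and treat each cell separately. Let $F_k,Z_k$ correspond to $(G_k,X_k,Y_k)$. By (2.2), Lemma 2.1(c) and a Schur complement,

$$\det(I-wM)=\det(I+wF_1)\det(I+wF_2)\frac{\det(Z_1+Z_2)}{\det(Y_1+Y_2)}.\tag{3.2}$$

We let $s\to0$. Convergence of these polynomials for $0<w<1$ implies convergence of the eigenvalues of $M$.

*Clause cells.* Here the data for $k=1$ and $k=2$ coincide, and (3.2) equals $\det(I+wF_1)\det(I+wF_1')$. The matrix $(X_1+G_1)^{-1}$ tends to the inverse of the principal submatrix of $G_1$ on the true position, bordered by zeros. The same holds for the inverted data, with $G_1^{-1}$ and the two false positions.

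The eigenvalues $\lambda$ of these submatrices are $\tau$ and $(\tau+2\tau^{-1})/3$, both in $[\tau/3,\tau]$. The limiting eigenvalues of $M$ are $0$ and $1-y/\lambda\in[-1/2,1/2]$.

*The anchor cell.* On each of the ordered pairs of positions $(2,1)$ and $(3,4)$,

$$G_1=\begin{pmatrix}g&\varphi g\\ \varphi g&\varphi^2g+g^{-1}\end{pmatrix},\qquad \varphi=\frac{2(\tau-\tau^{-1})}{4\tau+\tau^{-1}}\in(0,\tfrac12),$$

and $X_1=\operatorname{diag}(s,1/s)$. If $Y_1=\operatorname{diag}(y',y'')$ on the pair, then (2.3) shows that the quadratic form of $Z_1$ at $(v',v'')$ tends to

$$\frac{(v'+w\varphi v'')^2}{(1-w)/y'+w/g}+\big((1-w)y''+w/g\big)(v'')^2.$$

Put $\zeta=(1-w)/y+w/g$. In the limit, $\det(I+wF_k)=y\zeta$ and

$$v^TZ_1v=g(v_2+w\varphi v_1)^2+\zeta v_1^2+\zeta^{-1}(v_3+w\varphi v_4)^2+g^{-1}v_4^2.$$

The form of $Z_2$ is obtained by exchanging $v_2$ and $v_4$. Hence $(Z_1+Z_2)/2$ is the direct sum of the compressions of $Z_1$ to $\{v_2=v_4\}$ and to the span of $(0,1,0,-1)$. Up to constant factors, each compression has determinant $\psi(w)/\zeta$, where

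$$\psi(w)=\varphi^2w^2+(g+g^{-1})\zeta.$$

Thus (3.2) tends to $(\psi(w)/\psi(0))^2$.

The reciprocals of the two roots of $\psi$ have sum $1-y/g\in[3/8,1/2]$ and product $\varphi^2y/(g+g^{-1})\in(0,5/32]$. If they are real, they lie in $(0,1/2]$. Otherwise their modulus is at most $\sqrt{5/32}<1/2$. $\square$

### 3.3. The lower bounds

*Proof of Theorem 3.1(b), (c).* All implied constants are absolute, and $O(\cdot)$ for a matrix refers to its norm. Let $X,Y$ be positive diagonal. We may assume $\rho(M)=1-\delta$ with $\delta>0$. Then all eigenvalues of $N=(I-M)^{-1}$ have modulus at most $1/\delta$.

*Step 1. At each coordinate, one preconditioner is small and the other is large.* Let

$$\mathcal N=\ker E_1\cap\ker E_2,\qquad\mathcal V=\operatorname{ran}E_1\cap\operatorname{ran}E_2.$$

On a clause cell, $\mathcal V$ is spanned by $(1,1,1)$ and $\mathcal N$ is its orthogonal complement. On the anchor cell, $\mathcal N$ is spanned by $(4,-2,1,-2)$ and $\mathcal V$ by $(1,2,4,2)$. Let $\Gamma$ be the orthogonal projector onto $Q(\mathcal N\times\mathcal V)$. With $W=(G_1+G_2)^{-1}$,

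$$A_0^{-1}=\begin{pmatrix}W&-WG_2\\G_2W&(G_1^{-1}+G_2^{-1})^{-1}\end{pmatrix}.$$

Both $G_k$ equal $\tau^{-1}I$ on $\mathcal N$ and $\tau I$ on $\mathcal V$. The orthogonal complement of $\mathcal N+\mathcal V$ is a fixed invariant plane in the anchor cell. On it, $E_1+E_2$ and $2I-E_1-E_2$ are positive definite, so the two diagonal blocks above are $O(\tau^{-1})$. Consequently,

$$A^{-1}=\tfrac\tau2\Gamma+O(1),\qquad \tfrac12(A^{-1}+A^{-T})\succeq\tfrac\tau2\Gamma.\tag{3.3}$$

The projectors onto $\mathcal N$ and $\mathcal V$ have diagonal entries at least $1/25$. Their principal submatrices on a group are diagonal, because the positions of a group lie in distinct cells. Hence all diagonal entries of $\Gamma$ and of $S^T\Gamma S$ are at least $1/25$.

Put $\Theta=Y\Sigma^{-1}$. By (2.1),

$$N=\Theta+A^{-1}(S-\Theta S-S\Theta)+A^{-1}\Lambda+A^{-1}H\Sigma^{-1}S.\tag{3.4}$$

The matrix in parentheses is skew-symmetric and $O(1)$, so by (3.3) the second term has trace $O(n)$. Also $SA^{-1}H=S+S^TA^{-1}S$. Taking traces in (3.4), we obtain

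$$\frac n\delta\ge\operatorname{tr}N\ge\frac\tau{50}\operatorname{tr}(\Lambda+\Sigma^{-1})-O(n).$$

Thus there is an absolute constant $C_0\ge1$ such that

$$\varepsilon:=\frac{C_0n}{\delta\tau}\ge\max\{\|\Lambda\|,\|\Sigma^{-1}\|,\tau^{-1}\}.$$

In particular,

$$\min(x_i,y_i)\le2\varepsilon,\qquad\max(x_i,y_i)\ge\frac1{2\varepsilon}\qquad\text{for all }i.\tag{3.5}$$

It suffices to reach a contradiction from $\varepsilon\le c_0/n$ in (b), and from $\varepsilon\le c_0n^{-9}$ in (c), where $c_0>0$ is a sufficiently small absolute constant.

*Step 2. Both $R$ and $B$ are nonempty.* Let $E_+$ and $E_-$ be the spectral projectors of $H$ for $\tau$ and $\tau^{-1}$. After conjugation by $Q$, the upper right blocks of $E_-SE_-$ and $E_+SE_+$ are $(I-E_1)E_2$ and $E_1(I-E_2)$. Both are fixed nonzero matrices on the anchor cell. So $\|E_\pm SE_\pm\|$ is bounded below by a positive absolute constant.

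Suppose that $B$ is empty. By (3.5), $(X+H)^{-1}\succeq E_-/(3\varepsilon)$ and $\|Y^{-1}\|\le2\varepsilon$. Lemma 2.2 gives

$$\|E_-SE_-\|\le33n\varepsilon(1+2\varepsilon)^n,$$

which is impossible for $\varepsilon\le c_0/n$. If $R$ is empty, we apply the same argument to the inverted data of Lemma 2.1(c), with $E_+$ in place of $E_-$.

If $P_1=P_2$, one of $R,B$ is empty by definition. If $P_1=I$ or $P_2=I$, one of them is empty by (3.5). This proves (b).

*Step 3. The set $R$ defines a truth assignment.* Assume now $\varepsilon\le c_0n^{-9}$. Let $\Pi$ be the coordinate projector onto $R$, and put $\Delta=S-\Pi S-S\Pi$. We have $\|\Theta-\Pi\|\le2\varepsilon^2$ and $A^{-1}H=I-A^{-1}S=O(\tau)$. Therefore (3.3) and (3.4) give $N=\frac\tau2\Gamma\Delta+O(\tau\varepsilon)$. Since $\Delta$ is skew-symmetric,

$$\operatorname{tr}N^2=-\tfrac{\tau^2}4\|\Gamma\Delta\Gamma\|_F^2+O(n\tau^2\varepsilon).$$

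But $|\operatorname{tr}N^2|\le n/\delta^2\le n\tau^2\varepsilon^2$, so $\|\Gamma\Delta\Gamma\|=O(\sqrt{n\varepsilon})$.

Write $Q\Pi Q=\Pi_1\oplus\Pi_2$ and $T=\Pi_1+\Pi_2-I$. The matrix $T$ is block diagonal with respect to the groups, and $-T$ is the upper right block of $Q\Delta Q$. Hence

$$|f^TTf'|=O(\sqrt{c_0}\,n^{-4})\,\|f\|\|f'\|\qquad(f\in\mathcal N,\ f'\in\mathcal V).\tag{3.6}$$

Fix a variable, and let $i,j$ be its positions in two different clauses. In the first clause, choose the position $i'$ of a variable absent from the second. Take $f=e_i-e_{i'}$, and let $f'$ be the indicator vector of the second cell. Then

$$f^TTf'=(\Pi_1)_{ij}+(\Pi_2)_{ij}.$$

The $k$th term is an integer multiple of $a_k^{-2}$, and $a_k=O(n)$. For small $c_0$, (3.6) forces the sum to vanish. As $a_1,a_2$ are coprime, both terms are then integers. An off-diagonal entry of an orthogonal projector has modulus at most $1/2$, so both are zero.

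Fix $k$, write $u=u_k$ and $a=a_k$, and let $p_l\in\{0,1\}$ be the diagonal entries of $\Pi$ on the $k$th copy of this group. Then

$$0=(\Pi_k)_{ij}=\frac{2u_iu_j}{a^2}\Big(2\sum_lu_l^2p_l-a(p_i+p_j)\Big).$$

Because $a$ is odd, $p_i+p_j$ is $0$ or $2$. Thus $\sum_lu_l^2p_l$ is $0$ or $a$, and all $p_l$ are equal.

We conclude that every copy of a group lies entirely in $R$ or entirely in $B$. So $T$ is diagonal and takes a constant value in $\{-1,0,1\}$ on each group.

Applying (3.6) within one clause cell shows that its three variables have the same value. By connectedness, all variables have a common value $t$. On the anchor cell, (3.6) gives

$$T_{22}+T_{44}=T_{11}+T_{33}=2t.$$

If $t=\pm1$, then $T=\pm I$ and $\Pi$ is $I$ or $0$, contrary to Step 2. Thus $t=0$, and exactly one copy of each variable lies in $R$. Call the variable *true* if it is the first copy.

*Step 4. The assignment is satisfying.* The matrix $L$ of Lemma 2.3 is block diagonal with respect to the copies of groups, so $L_{RB}=0$. Let $B_0$ be the union of those copies of variables that lie in $B$. Their partner copies lie in $R$, so (3.5) gives $Y+S^TY^{-1}S\preceq4\varepsilon I$ on $B_0$. Hence Lemma 2.3 applies with $\omega=1/(4\varepsilon)$.

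If a clause has no true variable, let $v_0$ be $(1,1,1)/\sqrt3$ on its cell in the first half of $\mathbb R^n$. If it has true variables at two positions $i,j$, let $v_0$ be $(e_i-e_j)/\sqrt2$ in the second half. In either case, $v=Qv_0$ is a unit vector supported on $B_0$ with $Hv=\tau v$. Then $v^T(X^{-1}+H^{-1})v\le3\varepsilon$, and Lemma 2.3 gives $48n\varepsilon^2\ge1$, which is false.

Every clause therefore has exactly one true variable, contrary to the hypothesis of (c). $\square$

### 3.4. Consequences for the choice of preconditioners

Starting from the empty formula, we obtain matrices of order 26 for which (a) and (b) both apply. The second preconditioner then saves a factor of order $\sqrt\kappa$ in the asymptotic number of steps.

We remark that the fast pairs are far from proportional. If $\rho(M)\le3/4$ and $\tau/n^2$ is large, Steps 1 and 2 show that $P_1^{-1/2}P_2^{1/2}$ has condition number at least $1/(4\varepsilon^2)$. The leading factor in the bound of [16] is thus at least of order $\kappa/n^2$ for every such pair.

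**Theorem 3.2.** *Fix $\gamma\in(0,1/2)$. For rational positive definite matrices $A$, it is NP-hard to distinguish*

$$\rho_*(A)\le\tfrac12\qquad\text{from}\qquad\rho_*(A)\ge1-\kappa^{-1/2+\gamma}>\tfrac12.$$

*This holds even if $S$ is orthogonal, $H$ has two distinct eigenvalues, and $\kappa$ is bounded by a polynomial in $n$. Unless* P = NP, *no polynomial-time algorithm returns, for every $A$ with $\rho_*(A)\le1/2$, rational positive diagonal $X,Y$ with $\rho(M)<1-\kappa^{-1/2+\gamma}$, even when restricted to the matrices (3.1) with $\kappa^{1/2-\gamma}>2$.*

*Proof.* Take $C$ in Theorem 3.1 to be an integer. Given a formula, choose an integer $\tau=n^{O(1)}$ with $\tau^{2\gamma}\ge Cn^{10}$ and $\tau^{1-2\gamma}>2$. The matrix (3.1) is rational and computable in polynomial time. Since

$$r:=1-Cn^{10}/\tau\ge1-\kappa^{-1/2+\gamma},$$

the hardness assertion follows from Theorem 3.1(a), (c).

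Given an algorithm as described, run it within its time bound and test whether its output satisfies $\rho(M)<r$. The test takes polynomial time: one checks whether $r^2V-M^TVM=I$ has a unique solution and whether that solution is positive definite. It succeeds exactly when the formula is satisfiable. $\square$

The exponent cannot be improved, because (1.2) gives $\rho_*(A)<1-\kappa^{-1/2}$ whenever $\kappa>1$.

## 4. Results for the Convection-Diffusion Equation

Consider the centered seven-point discretization used in [16], with Dirichlet conditions on an $m\times m\times m$ grid and $h=1/(m+1)$. If $J_j$ is the truncated shift in direction $j$, the matrix is $H+qS$, where

$$H=6I-\sum_{j=1}^3(J_j+J_j^T),\qquad S=\frac h2\sum_{j=1}^3(J_j-J_j^T).$$

Denote its iteration matrix by $M_q$.

For $d=1,2,3$, let $\mathcal B_d$ consist of the Hermitian positive definite matrices that couple two grid points only if their last $d$ coordinates agree. These are the plane, line and point preconditioners, respectively. In particular, $I$ and $\operatorname{tridiag}(H)$ belong to $\mathcal B_2$. Put

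$$c=\cos\pi h,\qquad\mu=6(1-c),\qquad\nu=\mu+4dc,\qquad\kappa_d=\nu/\mu.$$

The block Jacobi matrix $P\in\mathcal B_d$ of $H$ has smallest eigenvalue $\mu+2dc$, and $\|P-H\|=2dc$. So $P^{-1/2}HP^{-1/2}$ has condition number at most $\kappa_d$. By (1.2), a suitable choice $X=Y=\alpha P$ achieves $\rho(M_q)\le r$ for all $q$, where

$$\frac{1-r}{1+r}=\frac1{\sqrt{\kappa_d}}.\tag{4.1}$$

The next theorem shows that arbitrary pairs do little better. Its proof uses the sign-change argument of Forsythe and Straus [8], together with a test vector of intermediate frequency.

**Theorem 4.1.** *Let $m+1\ge5$ be prime, and let $X,Y\in\mathcal B_d$ be independent of $q$. If $\rho(M_q)\le r<1$ for all $q>0$, then*

$$\frac{1-r}{1+r}\le\frac2{\sqrt{\kappa_d}}+\frac{10}{\kappa_d}.\tag{4.2}$$

*Proof.* We first show that $S$ is nonsingular. Put $p=m+1$ and $\omega=e^{2\pi i/p}$. Each eigenvalue of $2S/(ih)$ is a sum of three numbers $2\cos(j\pi/p)$, each of the form $\pm(\omega^a+\omega^{-a})$. The ring homomorphism $\mathbb Z[\omega]\to\mathbb Z/p\mathbb Z$ with $\omega\mapsto1$ sends this sum to $\pm2$ or $\pm6$, which is nonzero.

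Letting $q\to\infty$ and $q\to0$ in Lemma 2.1(a) now gives

$$(1-r)(X+H)\preceq\Sigma\preceq(1+r)(X+H),$$

$$(1-r)\Lambda\preceq(X^{-1}+H^{-1})^{-1}\preceq(1+r)\Lambda.$$

Set $D=(1-r)\Lambda$, $U=\Sigma/(1-r)$ and $k=(1+r)/(1-r)$. Then $D,U\in\mathcal B_d$, $D\preceq H\preceq U$, and

$$H=(X^{-1}+H^{-1})^{-1}+H(X+H)^{-1}H\preceq k\,(D+HU^{-1}H).\tag{4.3}$$

Let $v$ be the positive unit eigenvector of $H$ for $\mu$. Then $v^*Dv\le\mu$. Alternating the signs in the last $d$ directions commutes with $U$ and maps $v$ to an eigenvector of $H$ for $\nu$. Therefore $v^*U^{-1}v\le1/\nu$.

Let $\Omega_\theta$ multiply the values at third coordinate $l$ by $e^{il\theta}$. It commutes with $D$ and $U$, so

$$U\succeq\tfrac12(H+\Omega_\pi^*H\Omega_\pi)\succeq2I.$$

Moreover,

$$\Omega_{\pm\theta}^*H\Omega_{\pm\theta}v=\lambda v\pm f,\qquad\lambda=\mu+2c(1-\cos\theta),$$

where $f$ equals $i\sin\theta\,(J_3-J_3^T)v$ up to sign. Thus $f\perp v$, and the sine form of $v$ gives

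$$\|f\|^2\le4\sin^2\theta\,\sin^2\pi h\le\frac{4\lambda\mu}{3c}.$$

Evaluate (4.3) at $\Omega_\theta v$ and $\Omega_{-\theta}v$ and average. The cross terms cancel, leaving

$$\lambda\le k\Big(\mu+\frac{\lambda^2}\nu+\frac{2\lambda\mu}{3c}\Big).$$

Since $c>4/5$, we have $\mu\le4c$, and hence $\mu\le\sqrt{\mu\nu}\le\mu+4c$. We can therefore choose $\theta$ with $\lambda=\sqrt{\mu\nu}$. Dividing by $k\lambda$ and using $\mu\le12/\kappa_d$ proves (4.2). $\square$

As $\kappa_d$ is of order $h^{-2}$, comparison with (4.1) shows that the worst-case rate $-\ln r$ improves by a factor of at most $2+O(h)$. The theorem includes the grid $m=16$ of [16]. It does not cover retuning $\alpha$ and $\beta$ for each $q$, which is done in the experiments there.

## 5. Conclusion

We have shown that two diagonal preconditioners can make the GPHSS method faster, by a factor of order $\sqrt\kappa$, than any common diagonal preconditioner with two tuned parameters. Unless P = NP, no polynomial-time choice of diagonal preconditioners can always recover even a factor $\kappa^\gamma$ of this gain. For the centered convection-diffusion problem with $m+1\ge5$ prime and parameters independent of $q$, two point, line or plane preconditioners gain at most a factor $2+O(h)$ over block Jacobi.

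We have not proved hardness for tridiagonal preconditioners, and we do not know whether the factor 2 is attained. The effect of Krylov acceleration also remains open.

## References

[1] A.A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636, 2026.

[2] W.N. Anderson and R.J. Duffin, Series and parallel addition of matrices, *J. Math. Anal. Appl.*, **26**(1969), 576-594.

[3] Z.Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24**(2003), 603-626.

[4] D. Bertaccini, G.H. Golub, S. Serra Capizzano and C. Tablino Possio, Preconditioned HSS methods for the solution of non-Hermitian positive definite linear systems and applications to the discrete convection-diffusion equation, *Numer. Math.*, **99**(2005), 441-484.

[5] V. Blondel and J.N. Tsitsiklis, NP-hardness of some linear control design problems, *SIAM J. Control Optim.*, **35**(1997), 2118-2127.

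[6] L. Briceño-Arias, F. Roldán and A. Taylor, Douglas–Rachford algorithm with relaxed resolvents: convergence and tight linear rates, arXiv:2611.21377, 2026.

[7] J. Eckstein, Splitting Methods for Monotone Operators with Applications to Parallel Optimization, Ph.D. thesis, MIT, 1989.

[8] G.E. Forsythe and E.G. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.*, **6**(1955), 340-345.

[9] M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[10] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, *IEEE Trans. Automat. Control*, **62**(2017), 532-544.

[11] L. Li, T.Z. Huang and X.P. Liu, Asymmetric Hermitian and skew-Hermitian splitting methods for positive definite linear systems, *Comput. Math. Appl.*, **54**(2007), 147-159.

[12] J. Löfberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886, 2026.

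[13] Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou, Optimal diagonal preconditioning, arXiv:2209.00809, 2022.

[14] T.J. Schaefer, The complexity of satisfiability problems, *Proc. 10th ACM Symposium on Theory of Computing*, 1978, 216-226.

[15] A.L. Yang, J. An and Y.J. Wu, A generalized preconditioned HSS method for non-Hermitian positive definite linear systems, *Appl. Math. Comput.*, **216**(2010), 1715-1722.

[16] J.F. Yin and Q.Y. Dou, Generalized preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive-definite linear systems, *J. Comput. Math.*, **30**(2012), 404-417.
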